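\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,mathtools}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Acl}{A_{\mathrm{cl}}}
\newcommand{\lmin}{\lambda_{\min}}

\title{A Short Proof of a Corrected Finite-Sample Stability Theorem for
Model Predictive Path Integral Control of Linear Time-Invariant Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

% -----------------------------------------------------------------------
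\begin{abstract}
We give a short, self-contained proof of a corrected form of the
stability theorem of Yoon and Kim for Model Predictive Path Integral
(MPPI) control.  The setting is theirs: a linear time-invariant plant
with Gaussian noise, a quadratic cost with Riccati terminal weight,
Gaussian sampling around a bounded warm start, and a small-gain condition
on the temperature bias.  The theorem cannot be proved as printed.  We
show that its stopped-process bound and its exit-probability bound are
false, and that its two remaining inequalities need different constants.
The corrected proof has two steps.  First, the MPPI weights favor samples
near the optimum, which gives an explicit $O(M^{-1/2})$ root-mean-square
error for every sample count $M$.  Second, the closed loop is a linear
contraction driven by this error, so the variation-of-constants formula
applies.  Up to the exit time from a Lyapunov sublevel set, the expected
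state norm decays at the originally claimed rate to a noise floor and an
approximation floor.  There is no confidence floor, and the input need
not be bounded.  Exit within $T$ steps has probability at most $\delta$
for a level of order $\log(T/\delta)$, which is the optimal order, and a
sample count polynomial in $T/\delta$.
\end{abstract}

% -----------------------------------------------------------------------
\section{Introduction}\label{sec:intro}

Model Predictive Path Integral (MPPI) control
\cite{williams2017,williams2018} replaces the optimizer of a
receding-horizon controller by a weighted average of $M$ random input
sequences.  It needs only forward simulation, but it injects a new random
error into the plant at every step.

Yoon and Kim~\cite{yk} studied the effect of these errors on a linear
time-invariant (LTI) plant with quadratic cost.  Their main theorem
asserts that the expected state norm decays exponentially to a residual
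floor while the state stays in a Lyapunov sublevel set.  We give a shorter
route to this conclusion.  Parts of the printed statement are false, so
what we prove is a corrected statement.  We reproduce the original claims
in Section~\ref{sec:original} and give a counterexample to each in
Section~\ref{sec:counter}.

\subsection{Prior Work and the Remaining Gap}

\textbf{The original argument.}
The proof in~\cite{yk} bounds the mean weight from below by compactness,
and applies concentration inequalities to the numerator and denominator
of the update.  It then splits every step into a good and a bad event,
controls the latter by an assumed bound on the input, and runs a drift
argument for a stopped process.  A companion paper~\cite{yk2} treats
nonlinear plants.

\textbf{The infinite-sample update.}
For a quadratic cost the limiting update is affine.  This Gaussian
computation underlies the convergence analysis of Yi et al.~\cite{yi} and
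the bias formula of~\cite{yk}.  Ito et al.~\cite{ito} use it to write the
infinite-sample closed loop as a linear system.

\textbf{Finite-sample guarantees.}
The closest work to our closed-loop step is that of Yan~\cite{yan}, who
treats the sampling error as an input to a linear contraction.  For a
noise-free plant, this gives an $O(T/M)$ bound on the probability of exit
within $T$ steps.  Lei et al.~\cite{lei} prove practical recurrence for
deterministic nonlinear plants with bounded inputs.  Fiedler and
Borghi~\cite{fiedler} give finite-sample error bounds for MPPI as an
optimizer.

\textbf{Moments of weighted averages.}
The $O(M^{-1/2})$ rate for self-normalized averages is known, as is the
ratio identity from which we start~\cite{doukhan,agapiou}.  Bounding a
Gibbs-weighted moment by an unweighted one is a standard device in
consensus-based optimization~\cite{carrillo,gerber}.  Gerber et
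al.~\cite{gerber} also bound the sampling error of a Gibbs mean, using the
ratio theorem of~\cite{doukhan}.  Lemma~\ref{lem:gibbs} is an elementary
second-moment version of such bounds.

\textbf{The remaining gap.}
The closed-loop results of \cite{ito,yan,lei} concern plants without
process noise and do not give the moment bounds of~\cite{yk}.  We know of
no earlier correction of those bounds.

\subsection{Contributions}

We work under Assumptions~\ref{ass:dare}--\ref{ass:sat}: a Riccati
terminal cost, Gaussian sampling, a bounded warm start, and either no
saturation or one that admits the limiting input.  The stability results
also use the small-gain condition~\eqref{eq:sg} of~\cite{yk}.
\begin{enumerate}
\item \textbf{Mean-square sampling bound
  (Lemmas~\ref{lem:gibbs}--\ref{lem:update}):}
  On a sublevel set, the sampling error is at most $C_r/\sqrt M$ in root
  mean square for every $M\ge1$, with $C_r$ explicit.
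\item \textbf{Practical exponential stability (Theorem~\ref{thm:main}):}
  Up to the exit time, the state decays at the rate claimed in~\cite{yk}.
  An explicit condition on the level bounds the exit probability.
\item \textbf{Gains and sample threshold
  (Proposition~\ref{prop:gains}, Corollary~\ref{cor:M}):}
  We express the bounds in the constants of~\cite{yk}, and choose the
  level and the sample count without circularity.
\item \textbf{Counterexamples
  (Propositions~\ref{prop:exit}--\ref{prop:scalar}):}
  Each of the four printed claims fails, so none can be kept verbatim.
\end{enumerate}

The simplification comes from measuring the sampling error in mean
square.  There is then no bad event, and hence no need for a confidence
parameter, an input bound, or a minimum sample count.  The proof of
Theorem~\ref{thm:main} also needs no compactness argument, no Hoeffding
inequality, and no supermartingale.  It uses only the three short lemmas
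that precede it and a classical input-to-state stability (ISS) estimate
for linear systems~\cite{jiang}.  From~\cite{yk} we retain the bias
coefficients and the small-gain computation, which we derive again.

% -----------------------------------------------------------------------
\section{Problem Formulation}\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
  x_{k+1}=Ax_k+Bu_k+w_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$, deterministic $x_0$, and i.i.d.\ noise
$w_k\sim\mathcal N(0,\Sigma_w)$, $\Sigma_w\succ0$.  We write $\|\cdot\|$
for the Euclidean and spectral norms, and $\|v\|_X^2=v^\top Xv$.  Let
$Q\succeq0$ and $R\succ0$.

\begin{assumption}[Riccati Terminal Cost]\label{ass:dare}
The matrix $P\succ0$ solves the discrete algebraic Riccati equation
$P=Q+A^\top PA-A^\top PBK$, where $K=(R+B^\top PB)^{-1}B^\top PA$.
Moreover $\alpha_P:=\lmin(Q+K^\top RK)>0$.
\end{assumption}

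Both properties are used in~\cite{yk}, and both hold if $(A,B)$ is
stabilizable and $Q\succ0$.  Put $V(x)=\|x\|_P^2$ and $\Acl=A-BK$.
Completing the square in $u$ gives
\begin{multline}\label{eq:bellman}
  x^\top Qx+u^\top Ru+V(Ax+Bu)\\
  =V(x)+\|u+Kx\|_{R+B^\top PB}^2 .
\end{multline}
For an input sequence $U=(v_0,\dots,v_{N-1})$, let $p_0=x$ and
$p_{i+1}=Ap_i+Bv_i$ be the predicted states.  The planning cost is
\begin{align*}
  J(x,U)&=\sum_{i=0}^{N-1}(p_i^\top Qp_i+v_i^\top Rv_i)+V(p_N)\\
        &=U^\top HU+2x^\top FU+J(x,0),
\end{align*}
where $H\succeq I_N\otimes R\succ0$.  Its minimizer is $-K_Nx$, with
$K_N:=H^{-1}F^\top$.  Let $S_0$ be the matrix with $S_0U=v_0$.

At time $k$, MPPI draws $U^{(j)}=\bar U_k+\mathcal E_k^{(j)}$,
$j=1,\dots,M$, around a warm start $\bar U_k$.  At temperature
$\lambda>0$ it computes
\begin{equation}\label{eq:mppi}
  \hat u_k=\frac{\sum_j e^{-J(x_k,U^{(j)})/\lambda}\,S_0U^{(j)}}
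                {\sum_j e^{-J(x_k,U^{(j)})/\lambda}} .
\end{equation}
Replacing both sums by expectations over the samples defines the limiting
input $u^\infty(x_k,\bar U_k)$.  Let $\F_k$ be generated by the samples
and noise before time $k$.  For a level $r>0$, set
\[
  \Omega_r=\{x:V(x)\le r\},\qquad
  \tau=\inf\{k\ge0:x_k\notin\Omega_r\}.
\]

\begin{assumption}[Gaussian Sampling]\label{ass:sampling}
The $\mathcal E_k^{(j)}$ are i.i.d.\ $\mathcal N(0,\Sigma)$, with
$\Sigma=I_N\otimes\Sigma_\epsilon\succ0$, and are independent of the
process noise.
\end{assumption}

\begin{assumption}[Bounded Warm Start]\label{ass:warm}
Each $\bar U_k$ is $\F_k$-measurable and lies in a compact set
$\mathcal U_N$.  Put $D=\max_{\bar U\in\mathcal U_N}\|\bar U\|$.
\end{assumption}

\begin{assumption}[Optional Saturation]\label{ass:sat}
The input $u_k$ is the Euclidean projection of $\hat u_k$ onto a closed
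convex set $\mathbb U$ that contains $u^\infty(\Omega_r\times\mathcal
U_N)$.  The choice $\mathbb U=\R^m$, for which $u_k=\hat u_k$, is allowed.
\end{assumption}

\begin{remark}
In~\cite{yk} the input is assumed to be almost surely bounded.  The
update~\eqref{eq:mppi} with Gaussian samples is never bounded, because all
$M$ samples can fall in a distant half-space.  We therefore enforce the
bound by saturation, as~\cite{yk} suggests.  Lemma~2 of~\cite{yk} lets
$u_k$ tend to $u^\infty$ as $M\to\infty$, which is possible only if
$u^\infty\in\mathbb U$.  Assumption~\ref{ass:sat} makes this requirement
explicit.
\end{remark}

Define $G=S_0(I+\frac2\lambda\Sigma H)^{-1}$ and, as in~\cite{yk},
\begin{gather*}
  \kappa_\lambda=\|G\|,\quad
  \beta_\infty=\kappa_\lambda\|K_N\|,\quad
  \beta_0=\kappa_\lambda D,\\
  \alpha=\alpha_P/\|P\|,\quad
  \rho=\sqrt{1-\alpha/2},\\
  c=\sqrt{\|P\|/\lmin(P)},\quad
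  C_w=\tr(P\Sigma_w).
\end{gather*}
Here $0<\alpha\le1$, by~\eqref{eq:bellman} with $u=-Kx$.  The small-gain
condition is
\begin{equation}\label{eq:sg}
  \Phi:=2\|P\|\|B\|\|\Acl\|\beta_\infty+\|P\|\|B\|^2\beta_\infty^2
  \le\frac{\alpha_P}{2}.
\end{equation}
It holds for all small $\lambda$, since $\kappa_\lambda=O(\lambda)$.

\subsection{The Original Statement}\label{sec:original}

This subsection is needed only for comparison.  Put
\begin{gather*}
  \mu=\|\Acl\|+\|B\|\beta_\infty,\quad
  C_e=\|P\|\|B\|^2\Bigl(1+\frac{4\mu^2}{\alpha}\Bigr),\\
  \gamma_w=\sqrt{\frac{2C_w}{\alpha\lmin(P)}},\qquad
  \gamma_M=\sqrt{\frac{2C_e}{\alpha\lmin(P)}} .
\end{gather*}
For a confidence parameter $\eta\in(0,1)$, let
\begin{align*}
  \tilde e&=\kappa_\lambda D_{\mathcal U}+C\sqrt{\log(4m/\eta)/M},\\
  \tilde\Delta&=C_w+C_e\tilde e^{\,2}+C_{\mathrm{bad}}\eta .
\end{align*}
Here $D_{\mathcal U}$ is the diameter of $\mathcal U_N$.  It is taken
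in~\cite{yk} to be at least $D$, which is true when $0\in\mathcal U_N$.
The constant $C$ is only asserted to exist and may be enlarged.  The
constants $C_{\mathrm{bad}}$ and $\gamma_\eta$ below depend on $r$ and the
input bound, but not on $\eta$ or $M$.

Theorem~1 of~\cite{yk} assumes~\eqref{eq:sg}, $M\ge M_0(\eta)$, and
\begin{equation}\label{eq:oldlevel}
  r\ge V(x_0)/\delta+2\tilde\Delta/\alpha ,\qquad \delta\in(0,1).
\end{equation}
It claims, for every horizon $T$ and all $0\le k\le T$,
\begin{align}
  \Prb(\tau\le T)&\le\delta, \tag{S1}\label{S1}\\
  \E[V(x_{k\wedge\tau})]
    &\le\rho^{2k}V(x_0)+2\tilde\Delta/\alpha, \tag{S2}\label{S2}\\
  \E[V(x_k)\one_{\{\tau>T\}}]
    &\le\rho^{2k}V(x_0)+2\tilde\Delta/\alpha, \tag{S3}\label{S3}\\
  \E[\|x_k\|\one_{\{\tau>T\}}]
    &\le c\rho^k\|x_0\|+\gamma_w\sqrt{\tr(\Sigma_w)} \notag\\
    &\qquad+\gamma_M\tilde e+\gamma_\eta\sqrt\eta. \tag{S4}\label{S4}
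\end{align}

% -----------------------------------------------------------------------
\section{Main Results}\label{sec:main}

Sections~\ref{sec:approx}--\ref{sec:stability} contain the complete proof
of the stability theorem.  The last two subsections rewrite its constants
and extract a sample count.

\subsection{Finite-Sample Approximation of the MPPI Update}
\label{sec:approx}

\begin{lemma}[Mean-Square Error of a Gibbs Average]\label{lem:gibbs}
Let $z_1,\dots,z_M$ be i.i.d.\ in a Euclidean space with norm $|\cdot|$,
and suppose $\sigma^2:=\E|z_1|^2<\infty$.  Put
$\omega_j=e^{-|z_j|^2/\lambda}$, $Z=\E\omega_1$, and
\[
  \hat z=\frac{\sum_j\omega_jz_j}{\sum_j\omega_j},\qquad
  z_\infty=\frac{\E[\omega_1z_1]}{Z}.
\]
Then, for every $M\ge1$,
\[
  \bigl(\E|\hat z-z_\infty|^2\bigr)^{1/2}
  \le\frac{2\sigma}{Z\sqrt M}
  \le\frac{2\sigma e^{\sigma^2/\lambda}}{\sqrt M}.
\]
\end{lemma}

\begin{proof}
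With $\hat Z=\frac1M\sum_j\omega_j$,
\[
  Z(\hat z-z_\infty)
  =\frac1M\sum_j\bigl(\omega_jz_j-\E[\omega_1z_1]\bigr)+(Z-\hat Z)\hat z .
\]
We show that each of the two terms has second moment at most
$\sigma^2/M$.  The first is a centered i.i.d.\ average with
$|\omega_jz_j|\le|z_j|$, so the claim is immediate.

For the second, note that larger $|z_j|$ receive smaller weights, so
$\sum_{i,j}(\omega_i-\omega_j)(|z_i|^2-|z_j|^2)\le0$.  This is Chebyshev's
sum inequality.  With convexity it gives
\[
  |\hat z|^2\le\frac{\sum_j\omega_j|z_j|^2}{\sum_j\omega_j}
  \le\frac1M\sum_j|z_j|^2 .
\]
By symmetry among the samples,
\begin{align*}
  \E[(\hat Z-Z)^2|\hat z|^2]
  &\le\E[(\hat Z-Z)^2|z_1|^2]\\
  &=\frac1{M^2}\sum_j\E[(\omega_j-Z)^2|z_1|^2]\le\frac{\sigma^2}{M}.
\end{align*}
The cross terms vanish because, of two distinct indices, one differs from
$1$ and contributes an independent centered factor.  The last step uses
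$|\omega_j-Z|\le1$.  Minkowski's inequality now gives the first bound, and
Jensen's inequality gives $Z\ge e^{-\sigma^2/\lambda}$.
\end{proof}

To apply the lemma on $\Omega_r$, define
\begin{gather*}
  \sigma_r^2=\tr(H\Sigma)
    +\|H\|\Bigl(D+\|K_N\|\sqrt{r/\lmin(P)}\Bigr)^2,\\
  C_r=\frac{2\sigma_re^{\sigma_r^2/\lambda}}{\sqrt{\lmin(H)}},\qquad
  \varepsilon_M=\frac{C_r}{\sqrt M},\qquad
  e_M=\beta_0+\varepsilon_M .
\end{gather*}

\begin{lemma}[MPPI as an Affine Feedback with Error]\label{lem:update}
Under Assumptions~\ref{ass:dare}--\ref{ass:sat},
\begin{equation}\label{eq:affine}
  u_k=-Kx_k+G(K_Nx_k+\bar U_k)+\xi_k,
\end{equation}
where $\E[\|\xi_k\|^2\mid\F_k]\le\varepsilon_M^2$ on
$\{x_k\in\Omega_r\}$.
\end{lemma}

\begin{proof}
Summing~\eqref{eq:bellman} along the prediction shows that $J(x,\cdot)$
has minimum $V(x)$, attained when $v_i=-Kp_i$ for all $i$.  Hence
$S_0K_N=K$ and
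\[
  J(x,U)=V(x)+\|U+K_Nx\|_H^2 .
\]
Condition on $\F_k$ and take $z_j=U^{(j)}+K_Nx_k$ and
$|\cdot|=\|\cdot\|_H$ in Lemma~\ref{lem:gibbs}.  The factor
$e^{-V(x_k)/\lambda}$ cancels in~\eqref{eq:mppi}, so
\[
  \hat u_k=-Kx_k+S_0\hat z,\qquad u^\infty=-Kx_k+S_0z_\infty .
\]
Here $z_j\sim\mathcal N(\bar z,\Sigma)$ with $\bar z=K_Nx_k+\bar U_k$.
Multiplying this density by $e^{-z^\top Hz/\lambda}$ and normalizing gives
a Gaussian with mean
$z_\infty=(\Sigma^{-1}+\frac2\lambda H)^{-1}\Sigma^{-1}\bar z$.  Thus
$S_0z_\infty=G\bar z$, and~\eqref{eq:affine} holds with
$\xi_k=u_k-u^\infty$.

If $x_k\in\Omega_r$, the projection onto $\mathbb U$ fixes $u^\infty$.  As
it is nonexpansive,
$\|\xi_k\|\le\|\hat z-z_\infty\|_H/\sqrt{\lmin(H)}$.  Finally
$\sigma^2=\tr(H\Sigma)+\|\bar z\|_H^2\le\sigma_r^2$, and
Lemma~\ref{lem:gibbs} applies.
\end{proof}

\subsection{Value Function Decrease}

Substituting~\eqref{eq:affine} into~\eqref{eq:plant} gives
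\begin{equation}\label{eq:loop}
  x_{k+1}=A_\lambda x_k+w_k+BG\bar U_k+B\xi_k,
\end{equation}
where $A_\lambda=\Acl+BGK_N$.  Let $q$ be the operator norm of $A_\lambda$
induced by $\|\cdot\|_P$.

\begin{lemma}[Contraction]\label{lem:contract}
Under Assumption~\ref{ass:dare},
\begin{equation}\label{eq:decrease}
  V(A_\lambda x)\le V(x)-(\alpha_P-\Phi)\|x\|^2 .
\end{equation}
In particular, \eqref{eq:sg} implies $q\le\rho<1$.
\end{lemma}

\begin{proof}
Taking $u=-Kx$ in~\eqref{eq:bellman} gives
$V(\Acl x)\le V(x)-\alpha_P\|x\|^2$.  Since $\|GK_N\|\le\beta_\infty$,
expanding the square gives $V(A_\lambda x)\le V(\Acl x)+\Phi\|x\|^2$.
Under~\eqref{eq:sg}, $(\alpha_P-\Phi)\|x\|^2\ge\frac\alpha2V(x)$.
\end{proof}

\subsection{Closed-Loop Practical Stability}\label{sec:stability}

Define the noise floor and the input gain by
\[
  \nu=\sqrt{2C_w/\alpha},\qquad
  \gamma=\frac{\|P\|^{1/2}\|B\|}{1-q}.
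\]

\begin{theorem}[Practical Exponential Stability, Corrected]\label{thm:main}
Let $r>0$, $x_0\in\Omega_r$, and $M\ge1$.  Suppose that
Assumptions~\ref{ass:dare}--\ref{ass:sat} and the small-gain
condition~\eqref{eq:sg} hold.

\textbf{(i) Bound up to the exit time.}  For all $k\ge0$,
\begin{equation}\label{eq:rms}
  \sqrt{\E[V(x_k)\one_{\{\tau\ge k\}}]}
  \le\rho^k\sqrt{V(x_0)}+\nu+\gamma e_M .
\end{equation}

\textbf{(ii) Finite-horizon stability.}  For all $0\le k\le T$,
\begin{equation}\label{eq:norm}
  \E[\|x_k\|\one_{\{\tau>T\}}]
  \le c\rho^k\|x_0\|+\frac{\nu+\gamma e_M}{\sqrt{\lmin(P)}} .
\end{equation}

\textbf{(iii) Exit probability.}  If $T\ge1$, $\delta\in(0,1)$, and
\begin{multline}\label{eq:level}
  \sqrt r\ge\sqrt{V(x_0)}+\gamma\beta_0\\
  +2\nu\sqrt{\log(3T/\delta)}+\gamma\varepsilon_M\sqrt{2T/\delta},
\end{multline}
then $\Prb(\tau\le T)\le\delta$.
\end{theorem}

\begin{proof}
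Let $y_k$ solve~\eqref{eq:loop} from $y_0=x_0$, with $\xi_k$ replaced by
$\xi_k\one_{\{k<\tau\}}$.  Then $y_k=x_k$ for $k\le\tau$, and
\begin{equation}\label{eq:voc}
  y_k=A_\lambda^kx_0+g_k+h_k+s_k,
\end{equation}
where $g_k$, $h_k$, $s_k$ are the sums $\sum_{j<k}A_\lambda^{k-1-j}f_j$
with $f_j=w_j$, $BG\bar U_j$, $B\xi_j\one_{\{j<\tau\}}$, respectively.
By Lemma~\ref{lem:contract}, $\|A_\lambda^kx_0\|_P\le\rho^k\sqrt{V(x_0)}$
and
\begin{equation}\label{eq:three}
\begin{gathered}
  \E V(g_k)\le\frac{C_w}{1-\rho^2}=\nu^2,\qquad
  \|h_k\|_P\le\gamma\beta_0,\\
  \sqrt{\E V(s_k)}\le\gamma\varepsilon_M .
\end{gathered}
\end{equation}
The first bound holds because the $w_j$ are independent and centered.  The
other two are the triangle inequality and a geometric series.  For the
last we use Lemma~\ref{lem:update}, noting that $\{j<\tau\}\in\F_j$ and
that $x_j\in\Omega_r$ on this event.

\textit{Proof of (i) and (ii).}
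We have $V(x_k)\one_{\{\tau\ge k\}}\le V(y_k)$, so Minkowski's inequality
in~\eqref{eq:voc} gives~\eqref{eq:rms}.  Since
$\{\tau>T\}\subseteq\{\tau\ge k\}$, Jensen's inequality and
$\lmin(P)\|x\|^2\le V(x)\le\|P\|\|x\|^2$ give~\eqref{eq:norm}.

\textit{Proof of (iii).}
If $\tau=k$, then $k\ge1$ and $\|y_k\|_P>\sqrt r$.  By
\eqref{eq:level}--\eqref{eq:three}, this forces
\[
  V(g_k)>4\nu^2\log(3T/\delta)\quad\text{or}\quad
  V(s_k)>\gamma^2\varepsilon_M^2\,2T/\delta .
\]
As $g_k$ is a centered Gaussian, $V(g_k)/\nu^2=\sum_it_i\chi_i^2$ with
standard normal $\chi_i$, $t_i\ge0$, and $\sum_it_i\le1$.  By convexity,
$\E e^{V(g_k)/(4\nu^2)}\le\E e^{\chi_1^2/4}=\sqrt2$.  Markov's inequality
therefore bounds the probability of each event by $\delta/(2T)$.  Sum over
$k=1,\dots,T$.
\end{proof}

\begin{remark}[Other Implementations]
The proof uses the controller only through Lemma~\ref{lem:update}.
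Suppose, as in the argument of~\cite{yk}, that some implementation has
$\|u_k\|\le\bar u$ and $\Prb(\|\xi_k\|>\varepsilon\mid\F_k)\le\eta$ on
$\{x_k\in\Omega_r\}$.  Then the theorem holds for it with $\varepsilon_M$
replaced by $\varepsilon+(\bar u+\sup\|u^\infty\|)\sqrt\eta$, the supremum
being over $\Omega_r\times\mathcal U_N$.  This is how a confidence floor
arises.
\end{remark}

\subsection{ISS Interpretation}

The bound~\eqref{eq:norm} is an ISS estimate with two inputs.  Its noise
term is $\gamma_w\le c\sqrt{2/\alpha}\sqrt{\tr(\Sigma_w)}$.  The next
result expresses the rest in the constants of~\cite{yk}.  It is not used
in the proof of Theorem~\ref{thm:main}.  Part~(b) is the Young-inequality
step of~\cite{yk} with the margin recounted, and its last inequality is
the classical bound of Kushner~\cite{kushner}.

\begin{proposition}[Bounds in the Original Constants]\label{prop:gains}
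Under the hypotheses of Theorem~\ref{thm:main}:

(a) For $0\le k\le T$,
\begin{equation}\label{eq:iss}
  \E[\|x_k\|\one_{\{\tau>T\}}]
  \le c\rho^k\|x_0\|+\gamma_w+\sqrt2\,\gamma_Me_M .
\end{equation}

(b) Put $\Delta=C_w+C_ee_M^2$ and
$a=(\frac34\alpha_P-\Phi)/\|P\|\ge\alpha/4$.  For all $k\ge0$,
\begin{align}
  \E[V(x_k)\one_{\{\tau\ge k\}}]&\le(1-a)^kV(x_0)+\Delta/a,
  \label{eq:killed}\\
  r\,\Prb(\tau\le k)\le\E[V(x_{k\wedge\tau})]&\le V(x_0)+k\Delta .
  \label{eq:stopped}
\end{align}
\end{proposition}

\begin{proof}
(a) Choose $x$ with $V(x)=1$ and $V(A_\lambda x)=q^2$.  Since
$\|A_\lambda\|\le\mu$, we have $q^2\le\|P\|\mu^2\|x\|^2$, while
\eqref{eq:decrease} gives $1-q^2\ge\frac12\alpha_P\|x\|^2$.  Hence
$q^2/(1-q^2)\le2\mu^2/\alpha$.  Using $(1+q)^2\le2(1+q^2)$,
\[
  \frac1{(1-q)^2}\le\frac2{1-q^2}\Bigl(1+\frac{2q^2}{1-q^2}\Bigr)
  \le\frac4\alpha\Bigl(1+\frac{4\mu^2}\alpha\Bigr).
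\]
So $\gamma^2\le4C_e/\alpha$, and~\eqref{eq:norm} implies~\eqref{eq:iss}.

(b) For any $y$ and $d$, Young's inequality gives
\[
  2\|P\|\|B\|\mu\|y\|\|d\|+\|P\|\|B\|^2\|d\|^2
  \le\tfrac{\alpha_P}4\|y\|^2+C_e\|d\|^2 .
\]
With~\eqref{eq:decrease}, it follows that
$V(A_\lambda y+Bd)\le(1-a)V(y)+C_e\|d\|^2$.  Take $y=y_k$ and
$d=G\bar U_k+\xi_k\one_{\{k<\tau\}}$, so that
$\E[\|d\|^2\mid\F_k]\le e_M^2$.  The noise $w_k$ is centered and
independent of $(\F_k,d)$, so
\[
  \E[V(y_{k+1})\mid\F_k]\le(1-a)V(y_k)+\Delta .
\]
Iterating gives~\eqref{eq:killed}.  Summing the increments of $V(y_j)$
over $j<k\wedge\tau$ gives the upper bound in~\eqref{eq:stopped}.  The
lower bound holds because $V(x_\tau)>r$.
\end{proof}

\begin{remark}[What Holds as Printed]\label{rem:printed}
Let $0\in\mathcal U_N$ and take $C\ge\sqrt2\,C_r$ in
Section~\ref{sec:original}, so that $e_M\le\tilde e$.  If
$\Phi\le\alpha_P/4$, then $a\ge\alpha/2$, and~\eqref{eq:killed}
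gives~\eqref{S3} as printed.  If $\mathcal U_N=-\mathcal U_N$, as for a
centered clipping box, then $D_{\mathcal U}=2D$ and
$\sqrt2\,e_M\le\tilde e$.  In that case~\eqref{eq:iss} gives~\eqref{S4}
under~\eqref{eq:sg}, with only the noise term corrected.  In both cases
the terms with $C_{\mathrm{bad}}$ and $\gamma_\eta$ can be deleted.
\end{remark}

\subsection{Explicit Sample Requirement}

\begin{corollary}[Level and Sample Count]\label{cor:M}
Suppose Assumptions~\ref{ass:dare}--\ref{ass:warm} and~\eqref{eq:sg} hold.
Fix $T\ge1$, $\delta\in(0,1)$, and $\varepsilon>0$.

\textbf{Step 1: Choose the level} by
\[
  \sqrt r=\sqrt{V(x_0)}+\gamma(\beta_0+\varepsilon)
          +2\nu\sqrt{\log(3T/\delta)},
\]
and let Assumption~\ref{ass:sat} hold for this $r$.

\textbf{Step 2: Choose the sample count}
$M\ge2TC_r^2/(\delta\varepsilon^2)$.

Then $\Prb(\tau\le T)\le\delta$ and, for $0\le k\le T$,
\[
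  \E[\|x_k\|\mid\tau>T]
  \le\frac{c\rho^k\|x_0\|+\gamma_w+\sqrt2\,\gamma_M(\beta_0+\varepsilon)}
          {1-\delta}.
\]
With the other data fixed, $r=O(\log(3T/\delta))$ and the threshold on $M$
is bounded by a polynomial in $T/\delta$.
\end{corollary}

\begin{proof}
Step~2 gives $\varepsilon_M\le\varepsilon_M\sqrt{2T/\delta}\le\varepsilon$,
so~\eqref{eq:level} holds.  Divide~\eqref{eq:iss} by
$\Prb(\tau>T)\ge1-\delta$.  The last claim follows from
$C_r\le e^{O(1+r)}$.
\end{proof}

% -----------------------------------------------------------------------
\section{Counterexample Study}\label{sec:counter}

The arguments in this section allow $\mathbb U$ to be bounded, so they
apply under the bounded-input assumption of~\cite{yk}.

\subsection{The Exit Probability and the Stopped Process}

\begin{proposition}\label{prop:exit}
Under Assumptions~\ref{ass:dare}--\ref{ass:sat}, fix any parameters that
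satisfy~\eqref{eq:oldlevel}.  Then~\eqref{S1} fails for all large $T$,
and~\eqref{S2} fails for all large $k$.  Moreover, for any level $r$, the
bound $\Prb(\tau\le T)\le\delta\le\frac12$ with $T\ge1$ requires
$r\ge c_1\log(T/\delta)-c_2$, where $c_1>0$ and $c_2$ depend only on $P$
and $\Sigma_w$.
\end{proposition}

\begin{proof}
The set $\Omega_r$ lies in the slab $|x^{(1)}|\le t:=\sqrt{r/\lmin(P)}$,
where $x^{(1)}$ is the first coordinate.  Let
$\pi_r=\Prb(|w_0^{(1)}|>t)>0$.  Shifting a centered Gaussian cannot
increase the mass of $[-t,t]$, and $w_k$ is independent of $(\F_k,u_k)$.
Hence $\Prb(\tau>T)\le(1-\pi_r)^T$, which tends to $0$.  This
refutes~\eqref{S1}, because~\eqref{eq:oldlevel} does not involve $T$.

It also shows that $\tau<\infty$ almost surely, a fact noted
in~\cite{yk}.  By Fatou's lemma,
\[
  \liminf_{k\to\infty}\E[V(x_{k\wedge\tau})]\ge\E[V(x_\tau)]>r
  \ge2\tilde\Delta/\alpha,
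\]
which refutes~\eqref{S2}.  Finally, $(1-\pi_r)^T\ge1-\delta\ge\frac12$
implies $T\pi_r\le2\delta$, while the Gaussian tail satisfies
$\log(1/\pi_r)=O(1+r)$.
\end{proof}

\subsection{The Constants}

\begin{proposition}\label{prop:scalar}
There are scalar systems satisfying
Assumptions~\ref{ass:dare}--\ref{ass:sat}, \eqref{eq:sg},
and~\eqref{eq:oldlevel}, with $M$ arbitrarily large, for which
(a)~\eqref{S3} fails; (b)~\eqref{S4} fails although $D=0$; and
(c)~\eqref{S4} fails even with its noise term corrected.  The factor
$\sqrt2$ in~\eqref{eq:iss} cannot be replaced by a smaller universal
constant.
\end{proposition}

\begin{proof}
Take $N=A=B=\Sigma_\epsilon=1$.  For $K\in(0,1)$, put $Q=K$ and
$R=(1-K)/K$.  Then $P=1$, the Riccati gain is $K_N=K$, and
$\alpha=\alpha_P=1-(1-K)^2$.  As $\lambda$ varies,
$A_\lambda=1-K+\kappa_\lambda K$ ranges over $(1-K,1)$, and
$\Phi=A_\lambda^2-(1-K)^2$.  Choose $\lambda$ so that $A_\lambda=\rho$.
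Then $\Phi=\alpha_P/2$, $\mu=\rho$, and
$\gamma_M=2\sqrt{1+\rho^2}/\alpha$.  Let $\mathcal U_N=[0,D]$ and
$\bar U_k\equiv D$, which is what the shift that repeats the last entry
produces when $N=1$.

We first reduce to the Gaussian recursion
\[
  X_{k+1}=\rho X_k+\beta_0+w_k,\qquad X_0=x_0 .
\]
Fix $T$ and $\delta$, a large $r$, and a bounded interval $\mathbb U$
satisfying Assumption~\ref{ass:sat}.  Let $M\to\infty$, then $\eta\to0$,
then $r\to\infty$.  In the first two limits $\tilde e\to\beta_0$ and
$\tilde\Delta\to C_w+C_e\beta_0^2$, so~\eqref{eq:oldlevel} eventually
holds.  By~\eqref{eq:three}, $y_k-X_k=s_k\to0$ in mean square as
$M\to\infty$.  Also $\{\tau>T\}=\{\max_{k\le T}y_k^2\le r\}$.  By bounded
and then monotone convergence, \eqref{S3} and~\eqref{S4} would therefore
hold for $X_k$, without the indicator, with $\tilde e=\beta_0$ and
$\eta=0$.

(a) Let $D>0$.  Then $\E X_1^2\ge\rho^2x_0^2+2\rho\beta_0x_0$, whereas
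\eqref{S3} allows only $\rho^2x_0^2$ plus a constant.  Take $x_0$ large.

(b) Let $D=x_0=0$.  Then $\E|X_1|=\sqrt{2\Sigma_w/\pi}$, whereas
\eqref{S4} allows only $\sqrt{2/\alpha}\,\Sigma_w$.  Take $\Sigma_w$
small.

(c) Let $x_0=0$.  Then $\E|X_k|\ge\beta_0(1-\rho^k)/(1-\rho)$.  Taking $k$
and $D$ large shows that the gain on $\beta_0$ must be at least
\[
  \frac1{1-\rho}=\frac{1+\rho}{\sqrt{1+\rho^2}}\,\gamma_M>\gamma_M .
\]
The ratio tends to $\sqrt2$ as $K\to0$.
\end{proof}

\subsection{Discussion of Results}

\textbf{Stopping.}
The proof in~\cite{yk} applies the contraction also after the exit time,
when the stopped process is constant.  Claim~\eqref{S2} is replaced by
\eqref{eq:rms}, \eqref{eq:killed}, and~\eqref{eq:stopped}.
Claim~\eqref{S1} holds under~\eqref{eq:level}, and
Proposition~\ref{prop:exit} shows that the order $\log(T/\delta)$ of the
level in Corollary~\ref{cor:M} is optimal.

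\textbf{The Lyapunov margin.}
After the bias uses $\alpha_P/2$ and Young's inequality uses $\alpha_P/4$,
the remaining margin is $\alpha_P/4$, not $3\alpha_P/4$.
Under~\eqref{eq:sg}, claim~\eqref{S3} thus holds with the rate
$1-\alpha/4$ and the floor $4\Delta/\alpha$.  Taking square roots before
summing, as in~\eqref{eq:rms}, retains the claimed rate $\rho$.

\textbf{The noise term.}
The constant $\gamma_w$ already contains $\Sigma_w$, so~\eqref{S4} counts
the noise level twice.  The corrected term is $\gamma_w$ alone.

% -----------------------------------------------------------------------
\section{Conclusion}

For an LTI plant with Riccati terminal cost, a bounded warm start, and the
small-gain condition, MPPI is a linear contraction driven by three inputs:
noise, warm-start bias, and sampling error.  One mean-square estimate for
the last input yields practical exponential stability up to the exit time
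from a sublevel set, together with a bound on the exit probability.  This
establishes the stability conclusion of~\cite{yk} at its claimed rate,
with the corrections that the counterexamples require.

% -----------------------------------------------------------------------
\section{Future Work}

Two questions remain.  First, $C_r$ is exponential in
$\sigma_r^2/\lambda$, so the threshold of Corollary~\ref{cor:M} is
conservative, and the degree of its polynomial depends on the data.  The
best dependence of $M$ on $T/\delta$ is not determined here.  Second,
Lemma~\ref{lem:gibbs} does not use Gaussianity, but the affine formula in
Lemma~\ref{lem:update} does.  Truncated sampling and nonlinear plants
would need a separate bound on the bias.

% -----------------------------------------------------------------------
\begin{thebibliography}{99}

\bibitem{williams2017}
G.~Williams, A.~Aldrich, and E.~A. Theodorou, ``Model predictive path
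integral control: From theory to parallel computation,'' \emph{J. Guid.
Control Dyn.}, vol.~40, no.~2, pp. 344--357, 2017.

\bibitem{williams2018}
G.~Williams, P.~Drews, B.~Goldfain, J.~M. Rehg, and E.~A. Theodorou,
``Information-theoretic model predictive control: Theory and applications
to autonomous driving,'' \emph{IEEE Trans. Robot.}, vol.~34, no.~6,
pp. 1603--1622, 2018.

\bibitem{yk}
H.-J. Yoon and H.~Kim, ``Finite-sample closed-loop stability of model
predictive path integral control for linear time-invariant systems,''
arXiv:2607.04006, 2026.

\bibitem{yk2}
H.-J. Yoon and H.~Kim, ``Stochastic stability of nonlinear MPPI via
contraction theory and control Lyapunov functions,'' arXiv:2607.06945,
2026.

\bibitem{yi}
Z.~Yi, C.~Pan, G.~He, G.~Qu, and G.~Shi, ``CoVO-MPC: Theoretical analysis
of sampling-based MPC and optimal covariance design,'' in \emph{Proc.
Learning for Dynamics and Control}, 2024, pp. 1122--1135.

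\bibitem{ito}
J.~Ito, K.~Honda, and Y.~Wasa, ``Exploration as feedback in model
predictive path integral control,'' arXiv:2611.19252, 2026.

\bibitem{yan}
Y.~Yan, ``A hidden path: Stabilising MPPI via warm starts,''
arXiv:2612.40082.

\bibitem{lei}
C.~Lei, D.~Ne\v{s}i\'c, and Y.~Pu, ``Finite sample guarantees of MPPI:
Suboptimality, sample complexity and closed-loop guarantees,''
arXiv:2611.22142, 2026.

\bibitem{fiedler}
C.~Fiedler and G.~Borghi, ``Semi-global convergence and finite-sample
error bounds for model predictive path integral control,''
arXiv:2611.26406, 2026.

\bibitem{doukhan}
P.~Doukhan and G.~Lang, ``Evaluation for moments of a ratio with
application to regression estimation,'' \emph{Bernoulli}, vol.~15, no.~4,
pp. 1259--1286, 2009.

\bibitem{agapiou}
S.~Agapiou, O.~Papaspiliopoulos, D.~Sanz-Alonso, and A.~M. Stuart,
``Importance sampling: Intrinsic dimension and computational cost,''
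\emph{Statist. Sci.}, vol.~32, no.~3, pp. 405--431, 2017.

\bibitem{carrillo}
J.~A. Carrillo, Y.-P. Choi, C.~Totzeck, and O.~Tse, ``An analytical
framework for a consensus-based global optimization method,''
arXiv:1602.00220, 2016.

\bibitem{gerber}
N.~J. Gerber, F.~Hoffmann, and U.~Vaes, ``Mean-field limits for
consensus-based optimization and sampling,'' arXiv:2312.07373, 2023.

\bibitem{jiang}
Z.-P. Jiang and Y.~Wang, ``Input-to-state stability for discrete-time
nonlinear systems,'' \emph{Automatica}, vol.~37, no.~6, pp. 857--869,
2001.

\bibitem{kushner}
H.~J. Kushner, \emph{Stochastic Stability and Control}.
New York: Academic Press, 1967.

\end{thebibliography}

\end{document}
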